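\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\Linf}{\mathcal{L}_\infty}
\newcommand{\Lfin}{\mathcal{L}_\sqcap}
\newcommand{\win}{{\sqcap}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Bounding the Window Transfer Error of Convolutional Neural Networks: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convolutional neural network (CNN) can be trained on a small window of a stationary signal and then run on the whole signal. Owerko, Kanatsoulis and Ribeiro stated a bound on the resulting increase in mean squared error, and a later journal version revised it. The original inequality cannot be proved as printed, because it is false. In this paper, we give a corrected inequality with an optimal constant. Its proof applies the triangle inequality at a single point and averages over the window. It yields the original inequality for centered inputs whenever the correction term is nonnegative and the loss is at most the input variance. It also yields the revised inequality, with its stated constants, for every dimension, depth and choice of widths for which that inequality is true. This includes all problems in two or more dimensions.
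\end{abstract}

\section{Introduction}

Training a neural network on a very large signal is expensive, and labels may be available only at small scales. Convolutional neural networks (CNNs) offer a way around this, since the same filters apply to inputs of any size. If the statistics of the task do not depend on position, then a small window should be representative, apart from errors near its border.

Owerko, Kanatsoulis and Ribeiro quantified this idea in \cite[Theorem~1]{conf}, which concerns signals on the line and appears without proof. The journal version \cite[Theorem~1]{journal}, written with Bondarchuk and Bucci, treats every dimension. It changes the constants and adds a term that depends on the training loss. Its planar case is also stated in \cite{mtt}. More recently, Garcia Camargo, Wang and Ribeiro adapted the analysis to grid graphs \cite{conflict,scalability}. The argument in \cite{conflict} splits the squared error into the training loss, a squared border error and a cross term. It estimates the second, and then controls the third by the Cauchy--Schwarz inequality.

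Two familiar properties of CNNs underlie such results, and we claim neither as new. Lipschitz estimates multiply across layers \cite{szegedy,zou}, and a CNN maps stationary inputs to stationary outputs \cite{zou}. The idea of combining them to compare full and windowed inputs comes from \cite{conf,journal,mtt}.

In this paper, we simplify the argument by using stationarity \emph{before} integrating over the window. The root mean squared error on the full signal is the same at every point. Each point of the window therefore gives an upper bound on the same number, and we average these bounds. The border error then enters linearly, so that neither its square nor a cross term has to be estimated. No ergodic theorem is used. Our comparison of methods refers to \cite{conflict}. We were not able to consult the appendix of \cite{journal}, and we quote its theorem from the arXiv version. The contributions are the following.
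\begin{enumerate}[label=\textbf{(C\arabic*)}]
\item Give a short proof of a window transfer bound in every dimension (Section~\ref{sec:window}).
\item Deduce a corrected form of the bound in \cite{conf}, and the bound in \cite{journal} over its whole range of validity (Section~\ref{sec:recover}).
\item Show that our constant is optimal and that the bound printed in \cite{conf} is false (Section~\ref{sec:examples}).
\end{enumerate}

\noindent\textbf{Notation:} The cube $[-r/2,r/2]^d$ is $\cube_r$ and its indicator function is $\win_r$. For a random variable $Z$ we write $\|Z\|=(\E Z^2)^{1/2}$, whereas $\|h\|_1=\int|h|$ for a function $h$. Convolution is denoted by $*$, and $a_+=\max(a,0)$.

\section{Learning from stationary signals}

The task is to predict a real random signal $Y$ from another one, $X$. Both are indexed by $t\in\R^d$, and $d=1$ in \cite{conf}. They are taken to be jointly measurable in $t$ and the random outcome, as is the case when their paths are continuous.

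\subsection{Joint Stationarity}

\begin{definition}\label{def:stationary}
The signals $X$ and $Y$ are jointly stationary if the finite-dimensional distributions of $\{(X(t+\tau),Y(t+\tau))\}_t$ do not depend on $\tau\in\R^d$.
\end{definition}

\noindent In that case $M:=\|X(t)\|$ does not depend on $t$. If $\E X(0)=0$, then $M^2=\var(X)$.

\subsection{Convolutional Networks}

A CNN with filters $h_1,\dots,h_L$ and pointwise nonlinearities $\sigma_1,\dots,\sigma_L$ maps $x_0=X$ to $\Phi(X)=x_L$, where
\begin{equation}\label{eq:cnn}
x_l(t)=\sigma_l\Big(\int h_l(s)\,x_{l-1}(t-s)\,ds\Big).
\end{equation}
Its loss on the whole signal is
\begin{equation}\label{eq:linf}
\Linf=\E\Big[\liminf_{T\to\infty}\frac1{T^d}\int_{\cube_T}|\Phi(X)(t)-Y(t)|^2dt\Big].
\end{equation}
The definition in \cite{conf,journal} has a limit here, and agrees with \eqref{eq:linf} whenever that limit exists.

\section{Transferring from a window}\label{sec:window}

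Fix an input width $A$ and an output width $B$ with $A\ge B>0$. Write $\langle f\rangle=B^{-d}\int_{\cube_B}f(t)\,dt$ for the average over the output window. The training loss is
\begin{equation}\label{eq:lfin}
\Lfin=\E\big\langle|\Phi(\win_AX)-Y|^2\big\rangle .
\end{equation}
The filters need not minimize it. We take $\Lfin$ to be finite, since otherwise there is nothing to prove, and make three assumptions.

\begin{assumption}\label{as:signals}
$X$ and $Y$ are jointly stationary, and $M<\infty$.
\end{assumption}
\noindent The earlier bounds involve the second moment of $X$, so they also need it to be finite. We do not require bounded signals.

\begin{assumption}\label{as:filters}
Each $h_l$ is continuous and vanishes outside $\cube_K$, where $K>0$.
\end{assumption}
\noindent Consequently $H:=\prod_{l=1}^L\|h_l\|_1$ is finite.

\begin{assumption}\label{as:lipschitz}
$|\sigma_l(a)-\sigma_l(b)|\le|a-b|$ for all $a,b\in\R$ and all $l$.
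\end{assumption}
\noindent Almost every path of $X$ is locally integrable because $M<\infty$. Hence every layer in \eqref{eq:cnn} is well defined and has a continuous output.

We recall why $\Phi(X)$ and $Y$ are jointly stationary. Suppose that $x_{l-1}$ and $Y$ are. Replace the integral in \eqref{eq:cnn} by $K^dn^{-1}\sum_{j\le n}h_l(s_j)x_{l-1}(t-s_j)$. For any nodes $s_j$, the result is jointly stationary with $Y$ by Definition~\ref{def:stationary}. Draw the nodes uniformly from $\cube_K$, independently of each other and of the signals. For each $t$ the sums converge almost surely to the integral, by the law of large numbers, so the property passes to $x_l$.

The geometry enters the bound through the two numbers
\begin{equation}\label{eq:uq}
u=\frac{(B+LK-A)_+}{B},\qquad q=1-\Big(1-\frac u2\Big)_+^d .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:signals}--\ref{as:lipschitz},
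\begin{equation}\label{eq:main}
\sqrt{\Linf}\le\sqrt{\Lfin}+qHM .
\end{equation}
\end{theorem}

\begin{proof}
Let $x_l$ and $\tilde x_l$ be the layer outputs for the inputs $X$ and $\win_AX$. By stationarity, $e:=\|x_L(t)-Y(t)\|$ does not depend on $t$. Fatou's lemma in \eqref{eq:linf} gives $\Linf\le e^2$.

Put $g=|h_L|*\dots*|h_1|$, which has integral $H$ and vanishes outside $\cube_{LK}$. Assumption~\ref{as:lipschitz} gives $|x_l-\tilde x_l|\le|h_l|*|x_{l-1}-\tilde x_{l-1}|$ for each $l$, and so
\[
|x_L-Y|\le|\tilde x_L-Y|+g*\big((1-\win_A)|X|\big).
\]
Take norms at a fixed $t$. With $\delta=g*(1-\win_A)$, Minkowski's integral inequality yields
\[
e\le\|\tilde x_L(t)-Y(t)\|+M\delta(t).
\]
Now average over $t\in\cube_B$. A mean is at most the root mean square, so $e\le\sqrt{\Lfin}+M\langle\delta\rangle$. Exchanging the integrals gives
\begin{equation}\label{eq:delta}
\langle\delta\rangle=\int_{\cube_{LK}}g(s)\,p(s)\,ds,
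\end{equation}
where $p(s)$ is the fraction of the cube $\cube_B-s$ that lies outside $\cube_A$. In each coordinate this cube protrudes on at most one side, because $A\ge B$, and by at most $uB/2$. Thus $p(s)\le q$ and $\langle\delta\rangle\le qH$.
\end{proof}

If $A\ge B+LK$, then $q=0$ and the theorem gives $\Linf\le\Lfin$. This is the guarantee of lossless transfer in \cite{conf}. In general $q\le du/2$. For $A=B$, the root mean squared error therefore grows by at most $dLKHM/(2B)$.

\section{Recovering the earlier bounds}\label{sec:recover}

In our notation, \cite[Theorem~1]{conf} asserts for $d=1$ that
\begin{equation}\label{eq:conf}
\Linf\le\Lfin+H\,\frac{B+LK-A}{B}\var(X).
\end{equation}
The revised statement \cite[Theorem~1]{journal} is the case $\kappa=1$ of
\begin{equation}\label{eq:journal}
\Linf\le\Lfin+cH^2M^2+\kappa HM\sqrt{c\,\Lfin},
\end{equation}
where $c=((B+LK)^d-A^d)_+/B^d$. The grid analogue in \cite{conflict} has $\kappa=2$. Only algebra is needed to compare these statements with Theorem~\ref{thm:main}.

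We begin with \eqref{eq:conf}. It becomes true once we take the positive part of the fraction and replace $\var(X)$ by $M\sqrt{\Linf}$.

\begin{corollary}\label{cor:conf}
For $d=1$,
\begin{equation}\label{eq:fixed}
\Linf\le\Lfin+H\,\frac{(B+LK-A)_+}{B}\,M\sqrt{\Linf}.
\end{equation}
In particular, \eqref{eq:conf} holds if $A=B+LK$. It also holds if $A\le B+LK$, $\E X(0)=0$ and $\Linf\le\var(X)$.
\end{corollary}

\begin{proof}
We may assume $\Linf>\Lfin$. By \eqref{eq:main}, $\sqrt{\Linf}-\sqrt{\Lfin}\le uHM/2$. Multiplying by $\sqrt{\Linf}+\sqrt{\Lfin}\le2\sqrt{\Linf}$ gives \eqref{eq:fixed}. Under the last set of conditions, $M\sqrt{\Linf}\le\var(X)$.
\end{proof}

\begin{corollary}\label{cor:journal}
Inequality \eqref{eq:journal} holds with $\kappa=1$ outside the range
\begin{equation}\label{eq:exception}
d=1,\qquad A<LK<A+3B.
\end{equation}
Within this range it holds with $\kappa=\sqrt2$.
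\end{corollary}

\begin{proof}
After squaring \eqref{eq:main}, it suffices to show that $4q^2\le\kappa^2c$, since this also gives $q^2\le c$.

For $d=1$ we have $c=u$ and $4q^2=\min(u,2)^2$. The latter is always at most $2u$. It is at most $u$ unless $1<u<4$, which is \eqref{eq:exception}.

For $d\ge2$ we use
\[
c=(A/B+u)^d-(A/B)^d\ge(1+u)^d-1.
\]
If $u\le1$, then $(1-q)(1+c)\ge[(1-u/2)(1+u)]^d\ge1$, so $c\ge q/(1-q)\ge4q^2$. If $u>1$ and $d\ge3$, then $c\ge7>4q^2$. If $u>1$ and $d=2$, then $2q=2-2(1-u/2)_+^2\le u+\frac12$, so $4q^2\le u^2+2u\le c$.
\end{proof}

Theorem~\ref{thm:main} also improves the rate. Let $A=B\to\infty$ with $d$, $L$, $K$, $H$, $M$ and $\Lfin>0$ fixed. Then \eqref{eq:journal} bounds $\Linf-\Lfin$ by $O(B^{-1/2})$, while \eqref{eq:main} bounds it by $O(B^{-1})$.

\section{Testing the bounds on constant signals}\label{sec:examples}

One family of examples shows that Theorem~\ref{thm:main} is sharp and that the earlier statements need correcting. The signals in it are bounded and have continuous paths, so all the assumptions of \cite{conf,journal} hold.

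\begin{proposition}\label{prop:sharp}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Inequality \eqref{eq:conf} can fail with $A=B$, $H=1$ and $\E X(0)=0$. It can also fail for filters that minimize $\Lfin$.
\item For any $d,L,K$ and $A\ge B$, the factor $q$ in \eqref{eq:main} cannot be replaced by a smaller number.
\item For any parameters in the range \eqref{eq:exception}, inequality \eqref{eq:journal} with $\kappa=1$ can fail.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}$ and let $y\ge0$. Set $X(t)=\xi$ and $Y(t)=-y\xi$ for all $t$, so that $M=\var(X)=1$. Take nonnegative filters and $\sigma_l(a)=a$. With $\delta$ as in the proof of Theorem~\ref{thm:main}, we have $\Phi(X)=H\xi$, $\Phi(\win_AX)=(H-\delta)\xi$ and $0\le\delta\le H$. Hence
\begin{gather}
\Linf=(y+H)^2,\qquad\Lfin=\big\langle(y+H-\delta)^2\big\rangle,\label{eq:losses}\\
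\Linf-\Lfin=\big\langle\delta\,(2y+2H-\delta)\big\rangle\ge2y\langle\delta\rangle.\label{eq:gap}
\end{gather}

(a) Take $d=L=K=1$, any $A=B\ge1$, and a filter of integral $1$ supported in $[1/4,1/2]$. On that interval $p(s)=s/B$, so $\langle\delta\rangle\ge1/(4B)$ by \eqref{eq:delta}. For $y=3$ the gap \eqref{eq:gap} is at least $3/(2B)$, whereas \eqref{eq:conf} allows only $1/B$.

For the second claim take $d=L=A=B=1$, $K=4$, $y=0$, and a filter of integral $5$ supported in $[1,2]$. Then $\delta=H=5$ on $\cube_B$, so $\Lfin=0$, which is minimal. However, $\Linf=25$ and the right side of \eqref{eq:conf} is $20$.

(b) Take filters of integral $1$ supported in $[K/2-\varepsilon,K/2]^d$. As $\varepsilon\to0$, the support of $g$ shrinks to a corner of $\cube_{LK}$. The function $p$ is continuous and equals $q$ at that corner, so $\langle\delta\rangle\to q$. For fixed $\varepsilon$, \eqref{eq:losses} and \eqref{eq:gap} give $\sqrt{\Linf}-\sqrt{\Lfin}\to\langle\delta\rangle$ as $y\to\infty$.

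(c) Use the filters from (b). If \eqref{eq:journal} held with $\kappa=1$, then dividing it by $y$ after subtracting $\Lfin$, and letting $y\to\infty$, would give $2\langle\delta\rangle\le\sqrt c$. Letting $\varepsilon\to0$ would give $\min(u,2)\le\sqrt u$, which is false for $1<u<4$.
\end{proof}

In the first example of (a), the gap tends to infinity with $y$ while $X$ and the network stay fixed. Thus \eqref{eq:conf} cannot be repaired by any finite additive term that depends only on the input, the network and the windows.

\section{Conclusions}

Transfer of a CNN from a window to a whole stationary signal follows from one pointwise triangle inequality, averaged over the window. The resulting bound \eqref{eq:main} has the best possible factor $q$. The statement printed in \cite{conf} is false in general, and \eqref{eq:fixed} is a corrected form of it. The revised statement in \cite{journal} follows with its stated constants outside the one-dimensional range \eqref{eq:exception}, and is false within that range.

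\begin{thebibliography}{9}

\bibitem{conf}
D.~Owerko, C.~I. Kanatsoulis, and A.~Ribeiro, ``Solving large-scale spatial problems with convolutional neural networks,'' arXiv:2306.08191, 2023.

\bibitem{journal}
D.~Owerko, C.~I. Kanatsoulis, J.~Bondarchuk, D.~J. Bucci~Jr., and A.~Ribeiro, ``Transferability of convolutional neural networks in stationary learning tasks,'' arXiv:2307.11588, 2023.

\bibitem{mtt}
D.~Owerko, C.~I. Kanatsoulis, J.~Bondarchuk, D.~J. Bucci~Jr., and A.~Ribeiro, ``Multi-target tracking with transferable convolutional neural networks,'' arXiv:2210.15539.

\bibitem{conflict}
R.~Garcia~Camargo, Z.~Wang, and A.~Ribeiro, ``Limit analysis of graph neural networks with wireless conflict graphs,'' arXiv:2606.03794, 2026.

\bibitem{scalability}
R.~Garcia~Camargo, Z.~Wang, and A.~Ribeiro, ``Scalability of graph neural network policies in wireless communication networks,'' arXiv:2609.06066, 2026.

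\bibitem{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus, ``Intriguing properties of neural networks,'' in \emph{Proc. ICLR}, 2014.

\bibitem{zou}
D.~Zou, R.~Balan, and M.~Singh, ``On Lipschitz bounds of general convolutional neural networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1808.01415.

\end{thebibliography}

\end{document}
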